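\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\def\N{\mathbb N}
\def\R{\mathbb R}
\def\U{\mathcal U}
\providecommand{\norm}[1]{\left\lVert#1\right\rVert}
\providecommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}
\DeclareMathOperator{\Fix}{\mathcal{F}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\newcommand{\CAT}{\textup{CAT}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\title[Escape rates of metrically nonspreading mappings]
{Escape rates and limits of the Mann iteration for metrically nonspreading mappings in Hadamard spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

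\begin{document}

\begin{abstract}
Let $T$ be a metrically nonspreading self-mapping of an Hadamard space, and consider its Mann iterations with coefficients in $(0,1]$ whose sum diverges. We prove that they all have the same escape rate, which lies between $\delta/\sqrt2$ and $\delta$, where $\delta$ is the minimal displacement of $T$. Both bounds are attained. If $T$ has a fixed point, each iteration is $\Delta$-convergent to a fixed point, with no further condition on the coefficients. If $T$ has no fixed point, and either $\delta>0$ or the space is Gromov hyperbolic, they all converge to one point at infinity. Neither continuity of $T$ nor local compactness of the space is assumed.
\end{abstract}
\maketitle

\section{Introduction}
\label{sec:intro}

Nonspreading mappings were introduced by Kohsaka and Takahashi~\cite{KT} in their study of resolvents of monotone operators in Banach spaces. Following Kohsaka~\cite{K}, we call a self-mapping $T$ of a metric space $(X,d)$ metrically nonspreading if
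\begin{equation}\label{eq:mn}
 2d(Tx,Ty)^2\leq d(Tx,y)^2+d(Ty,x)^2
\end{equation}
for all $x,y\in X$. In an Hadamard space, this class contains metric projections, proximity mappings, and resolvents of monotone operators satisfying a range condition. Its members may be discontinuous; see~\cite[Sections~3 and~6]{K}.

By a \emph{Mann sequence}~\cite{Mann} of a self-mapping $T$ of a $\CAT(0)$ space $X$, we always mean a sequence with $x_1\in X$ and
\[
 x_{n+1}=(1-\alpha_n)x_n\oplus\alpha_nTx_n,
 \qquad\text{where}\quad \alpha_n\in(0,1]
 \quad\text{and}\quad \sum_{n=1}^{\infty}\alpha_n=\infty .
\]
We write $\tau_n=\sum_{k=1}^{n-1}\alpha_k$, so that $\tau_1=0$. The orbits of $T$ are the Mann sequences with $\alpha_n\equiv1$. Our starting point is the following theorem, in which $\Fix(T)$ is the fixed point set of $T$.

\begin{theorem}[{\cite[Theorems~4.8 and~5.3]{K}}]\label{thm:K}
Let $X$ be an Hadamard space, $T\colon X\to X$ a metrically nonspreading mapping, and $\{x_n\}$ a Mann sequence of $T$. Then $\{x_n\}$ is bounded exactly when $\Fix(T)\neq\emptyset$. In that case, it is $\Delta$-convergent to a fixed point, provided that either $\alpha_n\equiv1$ or $\inf_n\alpha_n(1-\alpha_n)>0$.
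\end{theorem}

When there is no fixed point, this theorem says only that $\{x_n\}$ is unbounded. Much more is known for nonexpansive mappings, whose behavior is governed by the minimal displacement
\[
 \delta(T)=\inf_{y\in X}d(y,Ty).
\]
The next result goes back to Pazy~\cite{Pazy} in Hilbert spaces. Its first assertion is a special case of a theorem of Gaubert and Vigeral, and its second then follows from a theorem of Karlsson and Margulis.

\begin{theorem}[{\cite{GV,KM}}]\label{thm:nonexp}
Let $X$ be an Hadamard space, $T\colon X\to X$ a nonexpansive mapping, and $x\in X$. Then $d(x,T^nx)/n\to\delta(T)$. If $\delta(T)>0$, there is a geodesic ray $c$ such that $d\bigl(T^nx,c(n\delta(T))\bigr)/n\to0$.
\end{theorem}

In negative curvature, theorems of Denjoy--Wolff type also cover fixed point free mappings with $\delta(T)=0$. The orbits of such a mapping converge to a boundary point if it is a nonexpansive mapping of a proper Gromov hyperbolic geodesic space~\cite{Karlsson,HW}, or a firmly nonexpansive mapping of the Hilbert ball~\cite{GR}. Properness matters in the first case, because an isometry of the infinite dimensional Hilbert ball may have an unbounded orbit with a bounded subsequence~\cite{Stachura}.

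These results rely on nonexpansiveness. It makes $d(x,T^nx)$ subadditive, and it produces contractions when $T$ is averaged with a constant mapping. Neither tool is available under~\eqref{eq:mn}. In fact, the first assertion of Theorem~\ref{thm:nonexp} is false for metrically nonspreading mappings, even on closed convex subsets of $\R^3$; see Example~\ref{ex:sharp}.

Our purpose is to find the statement that replaces it, and thereby to strengthen both parts of Theorem~\ref{thm:K}. The main result is as follows.

\begin{theorem}\label{thm:main}
Let $X$ be an Hadamard space and $T\colon X\to X$ a metrically nonspreading mapping.
\begin{enumerate}
\item[(i)] There is a number $\rho(T)$ such that every Mann sequence of $T$ satisfies
\[
 \lim_n\frac{d(x_1,x_n)}{\tau_n}=\inf_{n\geq2}\frac{d(x_1,x_n)}{\tau_n}=\rho(T),
 \qquad\text{and}\qquad
 \frac{\delta(T)}{\sqrt2}\leq\rho(T)\leq\delta(T).
\]
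\item[(ii)] If $\delta(T)>0$, there is a geodesic ray $c$ such that every Mann sequence of $T$ converges to $c(\infty)$ and satisfies $d\bigl(x_n,c(\rho(T)\tau_n)\bigr)/\tau_n\to0$.
\item[(iii)] If $\Fix(T)=\emptyset$ and $X$ is Gromov hyperbolic, then all Mann sequences of $T$ converge to the same point of the boundary at infinity.
\item[(iv)] If $\Fix(T)\neq\emptyset$, then every Mann sequence of $T$ is $\Delta$-convergent to a fixed point, and
\[
 d(x_n,Tx_n)\leq52\,d\bigl(x_1,\Fix(T)\bigr)\,\tau_n^{-1/4}\qquad(n\geq2).
\]
\end{enumerate}
\end{theorem}

Both bounds for $\rho(T)$ are attained, while in complete $\CAT(-1)$ spaces we always have $\rho(T)=\delta(T)$ (Corollary~\ref{cor:cat-1}). Parts (iii) and (iv) give a full dichotomy in Gromov hyperbolic Hadamard spaces, proper or not. Hyperbolicity cannot be omitted from (iii), by an example of Ryu~\cite{Ryu}. If $X$ is not hyperbolic, $\Fix(T)=\emptyset$, and $\delta(T)=0$, we obtain sublinear growth, but we do not decide whether $d(x_1,x_n)\to\infty$. We make no optimality claim for the estimate in (iv).

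We are not aware of earlier versions of (i)--(iii) for this class of mappings. Among recent related works, Chaipunya and Kohsaka~\cite{CK} study proximal iterations for monotone vector fields, and Foglia and Colao~\cite{FC} bound the residuals of the Mann iteration for nonexpansive mappings in Hadamard spaces in terms of $\sum_k\alpha_k(1-\alpha_k)$.

Section~\ref{sec:examples} contains the examples. Part (i) is proved in Section~\ref{sec:escape}. Section~\ref{sec:residual} gives a residual estimate which does not require a fixed point, and Section~\ref{sec:limits} contains the proofs of (ii)--(iv). Section~\ref{sec:app} treats monotone operators.

\section{Preliminaries}
\label{sec:pre}

We write $\N=\{1,2,\dots\}$ and $t_+=\max\{t,0\}$. All spaces are nonempty, and $\overline B_R(o)$ is the closed ball with center $o$ and radius $R$. We use~\cite{BH} as a general reference for $\CAT(0)$ spaces. In such a space, $(1-\alpha)x\oplus\alpha y$ is the point of the geodesic from $x$ to $y$ at distance $\alpha d(x,y)$ from $x$. The functions $d(\cdot,z)$ are convex, and
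\begin{equation}\label{eq:cat}
 d\bigl((1-\alpha)x\oplus\alpha y,z\bigr)^2
 \leq(1-\alpha)d(x,z)^2+\alpha d(y,z)^2-\alpha(1-\alpha)d(x,y)^2
\end{equation}
for $\alpha\in[0,1]$. Hadamard spaces are the complete $\CAT(0)$ spaces. Geodesics and rays have unit speed.

Let $X$ be an Hadamard space and $o\in X$. Each point of the boundary at infinity $\partial X$ is the endpoint $c(\infty)$ of a unique geodesic ray $c$ from $o$. A sequence $\{x_n\}$ converges to $c(\infty)$ if $d(o,x_n)\to\infty$ and the geodesics $c_n$ from $o$ to $x_n$ satisfy $c_n(t)\to c(t)$ for each $t\geq0$. This is convergence in the cone topology, and it does not depend on $o$. It implies that
\begin{equation}\label{eq:busemann}
 \lim_n\bigl(d(x_n,y)-d(x_n,o)\bigr)=b_c(y)
 \qquad(y\in X),
\end{equation}
where $b_c(y)=\lim_{t\to\infty}\bigl(d(c(t),y)-t\bigr)$ is the Busemann function of $c$; see~\cite[Chapter~II.8]{BH}.

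Put $(x|y)_w=\frac12\bigl(d(x,w)+d(y,w)-d(x,y)\bigr)$. The space $X$ is Gromov hyperbolic if there is $\kappa\geq0$ such that
\begin{equation}\label{eq:hyp}
 (x|z)_w\geq\min\{(x|y)_w,(y|z)_w\}-\kappa
 \qquad(x,y,z,w\in X).
\end{equation}
Every $\CAT(-1)$ space has this property.

For a bounded sequence $\{x_n\}$ in an Hadamard space, the function $y\mapsto\limsup_nd(y,x_n)$ has a unique minimizer~\cite[Proposition~7]{DKS}, called the asymptotic center. The sequence is $\Delta$-convergent to $p$ if $p$ is the asymptotic center of each of its subsequences. We need two known facts.

\begin{lemma}[{\cite[Lemma~2.6]{KK}}]\label{lem:opial}
Let $\{x_n\}$ be a bounded sequence in an Hadamard space. Suppose that $\lim_nd(z,x_n)$ exists whenever $z$ is the $\Delta$-limit of a subsequence. Then $\{x_n\}$ is $\Delta$-convergent.
\end{lemma}

\begin{lemma}[{\cite[Theorem~4.5]{K}}]\label{lem:demi}
Let $T$ be a metrically nonspreading self-mapping of an Hadamard space. If $\{x_n\}$ is any bounded sequence with $d(x_n,Tx_n)\to0$, then $T$ fixes its asymptotic center.
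\end{lemma}

The next elementary lemma says that $T$ satisfies condition (E) of~\cite{GLS}; compare~\cite[Lemma~5.2]{K}.

\begin{lemma}\label{lem:E}
If $T$ is a metrically nonspreading self-mapping of a metric space $X$, then $d(Tx,y)\leq d(x,y)+5d(y,Ty)$ for all $x,y\in X$.
\end{lemma}

\begin{proof}
Put $a=d(Tx,Ty)$, $b=d(x,Ty)$, and $r=d(y,Ty)$. By~\eqref{eq:mn}, we have $2a^2\leq(a+r)^2+b^2$, that is, $(a-r)^2\leq b^2+2r^2$. Hence $a\leq b+3r$, and so $d(Tx,y)\leq a+r\leq b+4r\leq d(x,y)+5r$.
\end{proof}

\section{Examples of mappings without fixed points}
\label{sec:examples}

A translation of $\R$ is metrically nonspreading, and its orbits move with speed $\delta(T)$. Thus the upper bound in Theorem~\ref{thm:main}(i) is attained. The following example attains the lower bound.

\begin{example}\label{ex:sharp}
Let $I$ be a nonempty set which is either finite or uncountable, and $H$ a real Hilbert space with orthonormal basis $\{e\}\cup\{e_i:i\in I\}$. Put
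\[
 X=\{x\in H:\ip{x}{e_i}\geq0\text{ for all }i\in I\}.
\]
For each $x\in X$, choose $i(x)\in I$ minimizing $\ip{x}{e_i}$, and let $Tx=x+e+e_{i(x)}$. Then $T$ is a metrically nonspreading self-mapping of the Hadamard space $X$ with $\delta(T)=\sqrt2$, and
\[
 \lim_n\frac{\norm{T^n0}}{n}=
 \begin{cases}
 \sqrt{1+1/m}&(I\text{ has }m\text{ elements});\\
 1&(I\text{ is uncountable}).
 \end{cases}
\]
\end{example}

\begin{proof}
If $I$ is uncountable, then each $x\in X$ has $\ip{x}{e_i}=0$ for some $i$. So $i(x)$ exists in both cases. The set $X$ is closed, convex, and invariant under $T$, and $\norm{Tx-x}=\sqrt2$ for all $x\in X$.

Given $x,y\in X$, put $v=Tx-x$ and $w=Ty-y$. Then $\norm{v-w}^2\leq2$ and
\[
 \ip{x-y}{v-w}=\ip{x}{e_{i(x)}-e_{i(y)}}+\ip{y}{e_{i(y)}-e_{i(x)}}\leq0.
\]
Therefore
\begin{align*}
 &\norm{Tx-y}^2+\norm{Ty-x}^2-2\norm{Tx-Ty}^2\\
 &\qquad=\norm v^2+\norm w^2-2\norm{v-w}^2-2\ip{x-y}{v-w}\geq0.
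\end{align*}
If $I$ is uncountable, the indices $i(T^n0)$ are distinct, so $\norm{T^n0}^2=n^2+n$. If $I$ has $m$ elements, then $T^{km}0=kme+k\sum_{i\in I}e_i$ for all $k\in\N$. The stated limits follow.
\end{proof}

\begin{remark}
Ryu~\cite[Section~3]{Ryu} constructed a fixed point free firmly nonexpansive mapping $T$ of $\R^2$ with $\delta(T)=0$ and an orbit for which $T^nx/\norm{T^nx}$ does not converge. Firmly nonexpansive mappings of Hilbert spaces satisfy~\eqref{eq:mn}. Hence convergence to a boundary point can fail when neither (ii) nor (iii) of Theorem~\ref{thm:main} applies.
\end{remark}

\section{Escape rates of metrically nonspreading mappings}
\label{sec:escape}

Throughout this section, $X$ is a $\CAT(0)$ space and $T\colon X\to X$ is metrically nonspreading.

We call $h\colon X\to\R$ a \emph{descent function of rate} $s\geq0$ if it is convex and $1$-Lipschitz and satisfies $h(Ty)\leq h(y)-s$ for all $y\in X$. Motivated by the maximin formula of Gaubert and Vigeral~\cite[Theorem~1]{GV}, we define $\rho(T)$ as the supremum of all such rates. Constant functions have rate $0$, and no rate exceeds any $d(y,Ty)$. Thus
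\begin{equation}\label{eq:upper}
 0\leq\rho(T)\leq\delta(T).
\end{equation}
If $h$ has rate $s$ and $\{x_n\}$ is a Mann sequence, then convexity gives
\begin{equation}\label{eq:descent}
 h(x_{n+1})\leq h(x_n)-s\alpha_n,
 \qquad\text{and hence}\qquad
 h(x_n)\leq h(x_1)-s\tau_n.
\end{equation}

In the other direction, an escaping Mann sequence produces a descent function. We rescale the weighted sums used in the proof of~\cite[Theorem~5.3]{K}, and we retain the endpoint term which is discarded there.

\begin{lemma}\label{lem:descent}
Let $\{x_n\}$ be a Mann sequence of $T$, and put $o=x_1$. Then $s=\limsup_nd(o,x_n)/\tau_n$ is finite. Suppose that $s>0$, and define
\[
 h_n(y)=\frac{1}{s\tau_n^2}\sum_{k=1}^{n-1}\alpha_k\bigl(d(Tx_k,y)^2-d(Tx_k,o)^2\bigr)
 \qquad(n\geq2).
\]
If $\U$ is a free ultrafilter on $\N$ along which $d(o,x_n)/\tau_n\to s$, then the pointwise limit $h=\lim_{\U}h_n$ is a descent function of rate $s$.
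\end{lemma}

\begin{proof}
By Lemma~\ref{lem:E} and convexity, $d(o,x_{k+1})\leq d(o,x_k)+5\alpha_kd(o,To)$. Hence $s\leq5d(o,To)$.

Let $s>0$. For each $\varepsilon>0$, the definition of $s$ and Lemma~\ref{lem:E} give a constant $C$ with $d(o,Tx_k)\leq(s+\varepsilon)\tau_k+C$ for all $k$. Since $2\alpha_k\tau_k\leq\tau_{k+1}^2-\tau_k^2$, we obtain
\begin{align*}
 \abs{h_n(y)-h_n(z)}
 &\leq\frac{d(y,z)}{s\tau_n^2}\sum_{k=1}^{n-1}\alpha_k\bigl(d(Tx_k,y)+d(Tx_k,z)\bigr)\\
 &\leq d(y,z)\left(\frac{s+\varepsilon}{s}+\frac{2C+d(o,y)+d(o,z)}{s\tau_n}\right).
\end{align*}
Each $h_n$ is convex and vanishes at $o$. Therefore $h$ is finite, convex, and $1$-Lipschitz.

For $y\in X$, inequalities~\eqref{eq:cat} and~\eqref{eq:mn} yield
\begin{align*}
 d(x_{k+1},Ty)^2-d(x_k,Ty)^2
 &\leq\alpha_k\bigl(d(Tx_k,Ty)^2-d(x_k,Ty)^2\bigr)\\
 &\leq\alpha_k\bigl(d(Tx_k,y)^2-d(Tx_k,Ty)^2\bigr).
\end{align*}
Summing over $k<n$, we get
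\[
 h_n(y)-h_n(Ty)\geq\frac{d(x_n,Ty)^2-d(o,Ty)^2}{s\tau_n^2}.
\]
The right-hand side tends to $s$ along $\U$, so $h(Ty)\leq h(y)-s$.
\end{proof}

\begin{theorem}\label{thm:rate}
Every Mann sequence $\{x_n\}$ of $T$ satisfies
\[
 \lim_n\frac{d(x_1,x_n)}{\tau_n}=\inf_{n\geq2}\frac{d(x_1,x_n)}{\tau_n}=\rho(T).
\]
Moreover, there is a descent function of rate $\rho(T)$.
\end{theorem}

\begin{proof}
By~\eqref{eq:descent} and the Lipschitz condition, $d(x_1,x_n)\geq\rho(T)\tau_n$ for all $n$. In particular, the number $s$ of Lemma~\ref{lem:descent} satisfies $s\geq\rho(T)$. There is a descent function of rate $s$: this is trivial if $s=0$, and follows from that lemma if $s>0$. Hence $s=\rho(T)$, and all assertions follow.
\end{proof}

It remains to bound $\rho(T)$ from below. For a nonexpansive mapping, one does this by solving an equation such as $x=(1-t)Tx\oplus tu$. For a discontinuous mapping there may be no solution. The following lemma supplies a probability measure which plays the role of one.

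\begin{lemma}\label{lem:measure}
Let $u_1,\dots,u_N\in X$ and $\lambda\in(0,1)$. There is a finitely supported probability measure $\mu$ on $X$ such that the functions
\[
 f(z)=\int d(x,z)^2\,d\mu(x)
 \quad\text{and}\quad
 g(z)=\int d(Tx,z)^2\,d\mu(x)
\]
satisfy
\begin{equation}\label{eq:measure}
 g(z)-f(z)\geq\delta(T)^2+\frac{\lambda}{N}\sum_{j=1}^N\bigl(f(z)+f(u_j)-d(u_j,z)^2\bigr)-\lambda
\end{equation}
for all $z\in\{u_1,\dots,u_N\}\cup T(\supp\mu)$.
\end{lemma}

\begin{proof}
Fix $o\in X$ and put
\[
 U=\max_jd(o,u_j),\qquad a=5d(o,To),\qquad R=U+\frac{Na}{\lambda}.
\]
Let $B=\overline B_{R+a}(o)$ and $b=\diam B$. Take $\alpha\in(0,1)$ and set $\beta=\alpha\lambda/N$. For $x\in\overline B_R(o)$, define
\[
 w_0=(1-\alpha)x\oplus\alpha Tx,\qquad
 w_j=(1-\beta)w_{j-1}\oplus\beta u_j\quad(1\leq j\leq N),
\]
and $Sx=w_N$. By Lemma~\ref{lem:E}, we have $Tx\in B$ and $d(o,w_0)\leq R+\alpha a$. Thus
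\[
 d(o,w_1)\leq(1-\beta)(R+\alpha a)+\beta U\leq R+\alpha a-\beta(R-U)=R.
\]
Since balls are convex, $w_1,\dots,w_N$ all lie in $\overline B_R(o)$. In particular, $S$ maps this ball into itself.

We also have $d(x,w_j)\leq(\alpha+j\beta)b\leq2\alpha b$, and so
\[
 \abs{d(w_j,z)^2-d(x,z)^2}\leq4\alpha b^2
 \qquad(z\in B,\ 0\leq j\leq N).
\]
Let $z\in B$. Using~\eqref{eq:cat}, the inequality $d(x,Tx)\geq\delta(T)$, and the last estimate at the points $z$ and $u_j$, we obtain
\begin{align*}
 d(w_0,z)^2-d(x,z)^2
 &\leq\alpha\bigl(d(Tx,z)^2-d(x,z)^2-\delta(T)^2\bigr)+\alpha^2b^2,\\
 d(w_j,z)^2-d(w_{j-1},z)^2
 &\leq\beta\bigl(d(u_j,z)^2-d(w_{j-1},z)^2-d(w_{j-1},u_j)^2\bigr)+\beta^2b^2\\
 &\leq\beta\bigl(d(u_j,z)^2-d(x,z)^2-d(x,u_j)^2\bigr)+9\alpha\beta b^2.
\end{align*}
Adding these inequalities gives
\[
 d(Sx,z)^2-d(x,z)^2\leq\alpha F(x,z)+10\alpha^2b^2,
\]
where
\begin{align*}
 F(x,z)={}&d(Tx,z)^2-d(x,z)^2-\delta(T)^2\\
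 &-\frac{\lambda}{N}\sum_{j=1}^N\bigl(d(x,z)^2+d(x,u_j)^2-d(u_j,z)^2\bigr).
\end{align*}
Let $\mu$ be the average of the point masses at $o,So,\dots,S^{n-1}o$. By telescoping,
\[
 \int F(x,z)\,d\mu(x)\geq-10\alpha b^2-\frac{b^2}{n\alpha}
 \qquad(z\in B).
\]
The number $b$ depends on neither $\alpha$ nor $n$. Choosing first $\alpha$ small and then $n$ large, we make the right-hand side at least $-\lambda$. This proves~\eqref{eq:measure} on $B$, which contains $u_1,\dots,u_N$ and $T(\supp\mu)$.
\end{proof}

We apply the lemma with the points $u_j$ taken along an orbit.

\begin{theorem}\label{thm:sqrt2}
For every $u\in X$ and $N\in\N$, we have
\[
 d(u,T^Nu)\geq\frac{N\delta(T)}{\sqrt2}.
\]
Consequently, $\rho(T)\geq\delta(T)/\sqrt2$.
\end{theorem}

\begin{proof}
Put $u_j=T^ju$ for $0\leq j\leq N$, and let
\[
 \sigma=\frac{d(u_0,u_N)}{N}\qquad\text{and}\qquad U=\max_jd(u_0,u_j),
\]
so that $\sigma\leq U$. Given $\lambda\in(0,1)$, take $\mu$, $f$, and $g$ from Lemma~\ref{lem:measure}, and set
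\[
 \bar f=\frac1N\sum_{j=1}^Nf(u_j),\qquad
 \bar g=\frac1N\sum_{j=1}^Ng(u_j),\qquad
 G=\sqrt{g(u_0)}.
\]
The function $\sqrt g$ is $1$-Lipschitz by Minkowski's inequality. Since $G^2-t^2\leq2G(G-t)$ for all real $t$, it follows that
\begin{equation}\label{eq:g-lip}
 g(u_0)-g(z)\leq2G\,d(u_0,z)\qquad(z\in X).
\end{equation}
Integrating~\eqref{eq:mn} in $x$ gives
\begin{equation}\label{eq:g-mn}
 2g(Ty)\leq g(y)+f(Ty)\qquad(y\in X).
\end{equation}
In particular, $g(u_j)-f(u_j)\leq g(u_{j-1})-g(u_j)$. Summing over $j$ and using~\eqref{eq:g-lip}, we get
\begin{equation}\label{eq:gap}
 \bar g-\bar f\leq2G\sigma.
\end{equation}

We now use~\eqref{eq:measure} in two ways. First, the definitions of $f$ and $g$ show that
\[
 \int g(y)\,d\mu(y)=\int f(Ty)\,d\mu(y)
 \quad\text{and}\quad
 \int d(u_j,Ty)^2\,d\mu(y)=g(u_j).
\]
By the first identity and~\eqref{eq:g-mn}, the integral of $g(Ty)-f(Ty)$ is nonpositive. Putting $z=Ty$ in~\eqref{eq:measure}, integrating in $y$, and using $f(Ty)\geq0$, we find
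\[
 0\geq\delta(T)^2+\lambda(\bar f-\bar g)-\lambda.
\]
Together with~\eqref{eq:gap}, this gives
\begin{equation}\label{eq:delta-G}
 \delta(T)^2\leq2\sigma\lambda G+\lambda.
\end{equation}

Second, averaging~\eqref{eq:measure} over $z=u_1,\dots,u_N$ gives
\[
 \bar g-\bar f\geq\lambda(2\bar f-4U^2-1).
\]
By~\eqref{eq:g-lip} and~\eqref{eq:gap}, we have $\bar f\geq G^2-2GU-2G\sigma\geq G^2-4GU$. Hence
\[
 2G\sigma\geq\lambda(2G^2-8GU-4U^2-1).
\]
If $G\geq1$, division by $2G$ yields
\[
 \lambda G\leq\sigma+\lambda(2U^2+4U+1),
\]
and this inequality is trivial if $G<1$. Substitute it into~\eqref{eq:delta-G} and let $\lambda\to0$. Since $\sigma$ and $U$ do not depend on $\lambda$, we conclude that $\delta(T)^2\leq2\sigma^2$. The bound on $\rho(T)$ follows by applying Theorem~\ref{thm:rate} to the orbit of $u$.
\end{proof}

Theorems~\ref{thm:rate} and~\ref{thm:sqrt2}, together with~\eqref{eq:upper}, prove Theorem~\ref{thm:main}(i).

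\section{Residuals of the Mann iteration}
\label{sec:residual}

In this section, $\{x_n\}$ is a Mann sequence of a metrically nonspreading self-mapping $T$ of a $\CAT(0)$ space. We put
\[
 r_n=d(x_n,Tx_n)
 \qquad\text{and}\qquad
 D_n=\diam\{x_k,Tx_k:1\leq k\leq n\}.
\]
We shall bound $r_n$ in terms of $D_n$ and $\tau_n$ alone.

Recursive estimates with two indices were used by Cominetti, Soto, and Vaisman~\cite{CSV} for nonexpansive mappings, following Baillon and Bruck. For orbits, Kohsaka~\cite[Lemmas~2.5 and~4.6]{K} used a double sequence lemma of Suzuki~\cite{Suzuki}. Here a concave comparison function allows us to treat all coefficients at once.

\begin{lemma}\label{lem:barrier}
Suppose that $L=\tau_n-\tau_l\geq1$, and put $M=\max_{l\leq k\leq n}r_k^2$. If $l\leq m\leq n$ and $\tau_n-\tau_m\leq3/2$, then
\[
 d(x_m,Tx_n)^2\leq M+\frac{25D_n^2}{2\sqrt L}.
\]
\end{lemma}

\begin{proof}
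Put $K=\sqrt{L/2}$ and $\psi(s)=1-(1-s/K)_+^2$. The function $\psi$ is concave on $\R$, equals $1$ on $[K,\infty)$, and satisfies $0\leq\psi(s)\leq2s/K$ for $s\geq0$. Since $(w-1)_+^2+(w+1)^2\geq2w^2+1$ for $w\geq0$, taking $w=K-s$ gives
\begin{equation}\label{eq:psi}
 \frac{\psi(s+1)+\psi(s-1)}{2}\leq\psi(s)-\frac1L\qquad(s\leq K).
\end{equation}
Define a concave function on $\R^2$ by
\[
 \Phi(u,v)=M+D_n^2\left(\psi(v-u+1)+\frac{2\tau_n+2-u-v}{L}\right).
\]
We claim that, for $l\leq i\leq j\leq n$,
\begin{align}
 d(x_i,Tx_j)^2&\leq\Phi(\tau_i,\tau_j+1),\label{eq:a}\\
 d(Tx_i,x_j)^2&\leq\Phi(\tau_i+1,\tau_j),\label{eq:b}\\
 d(Tx_i,Tx_j)^2&\leq\Phi(\tau_i+1,\tau_j+1).\label{eq:c}
\end{align}
At each of these arguments, both terms in the large parentheses defining $\Phi$ are nonnegative. We use induction on $i+j$, proving the three inequalities in the order listed.

If $i=l$, then~\eqref{eq:a} holds because $2\tau_n+1-\tau_l-\tau_j\geq L$. If $i>l$, then~\eqref{eq:cat}, the induction hypothesis, and the concavity of $\Phi$ give
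\begin{align*}
 d(x_i,Tx_j)^2
 &\leq(1-\alpha_{i-1})\Phi(\tau_{i-1},\tau_j+1)+\alpha_{i-1}\Phi(\tau_{i-1}+1,\tau_j+1)\\
 &\leq\Phi(\tau_i,\tau_j+1).
\end{align*}
If $j=i$, then~\eqref{eq:b} holds because $r_i^2\leq M$. If $j>i$, then in the same way
\begin{align*}
 d(Tx_i,x_j)^2
 &\leq(1-\alpha_{j-1})\Phi(\tau_i+1,\tau_{j-1})+\alpha_{j-1}\Phi(\tau_i+1,\tau_{j-1}+1)\\
 &\leq\Phi(\tau_i+1,\tau_j).
\end{align*}
For~\eqref{eq:c}, put $s=\tau_j-\tau_i+1$. If $s\geq K$, its right-hand side is at least $D_n^2$. If $s<K$, then~\eqref{eq:mn}, \eqref{eq:a}, \eqref{eq:b}, and~\eqref{eq:psi} give
\[
 d(Tx_i,Tx_j)^2\leq\frac{\Phi(\tau_i,\tau_j+1)+\Phi(\tau_i+1,\tau_j)}{2}\leq\Phi(\tau_i+1,\tau_j+1).
\]
This proves the claim. Finally,~\eqref{eq:a} with $(i,j)=(m,n)$ yields
\[
 d(x_m,Tx_n)^2\leq M+D_n^2\left(\frac7K+\frac{5}{2L}\right),
\]
and the result follows from $7\sqrt2<10$ and $L\geq1$.
\end{proof}

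When $m=n$, the coefficient of $M$ can be made smaller than one.

\begin{lemma}\label{lem:contract}
Suppose that $L=\tau_n-\tau_l\geq1$, and put $M=\max_{l\leq k\leq n}r_k^2$. Then
\[
 r_n^2\leq\frac{9}{10}M+\frac{10D_n^2}{\sqrt L}.
\]
\end{lemma}

\begin{proof}
Let $m$ be the largest index with $\tau_n-\tau_m\geq1/2$. Then $l\leq m<n$ and $\tau_n-\tau_m\leq3/2$. For $m\leq k<n$, we have
\[
 d(x_{k+1},x_n)\leq(\tau_n-\tau_{k+1})\sqrt M\leq\frac{\sqrt M}{2}
 \quad\text{and}\quad
 d(Tx_k,x_{k+1})=(1-\alpha_k)r_k.
\]
Writing $b_k=d(x_k,Tx_n)^2$, we deduce from~\eqref{eq:mn} that
\[
 d(Tx_k,Tx_n)^2\leq\frac{b_k}{2}+\frac{d(Tx_k,x_n)^2}{2}
 \leq\frac{b_k}{2}+(1-\alpha_k)^2r_k^2+\frac M4.
\]
The negative term in~\eqref{eq:cat} absorbs the term containing $r_k$:
\begin{align*}
 b_{k+1}&\leq(1-\alpha_k)b_k+\alpha_kd(Tx_k,Tx_n)^2-\alpha_k(1-\alpha_k)r_k^2\\
 &\leq\left(1-\frac{\alpha_k}{2}\right)b_k+\frac{\alpha_k}{2}\cdot\frac M2.
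\end{align*}
Put $\theta=\prod_{k=m}^{n-1}(1-\alpha_k/2)$, so that $0<\theta\leq\exp(-1/4)\leq4/5$. Iterating the last inequality and applying Lemma~\ref{lem:barrier}, we get
\[
 r_n^2=b_n\leq\frac M2+\theta\left(b_m-\frac M2\right)
 \leq\frac M2+\frac45\left(\frac M2+\frac{25D_n^2}{2\sqrt L}\right).
\]
This is the required inequality.
\end{proof}

\begin{theorem}\label{thm:residual}
For every $N\geq2$, we have $r_N\leq26D_N\tau_N^{-1/4}$.
\end{theorem}

\begin{proof}
Let $Q=\max_{k\leq N}\sqrt{\tau_k}\,r_k^2$, and choose $n\leq N$ at which the maximum is attained. It suffices to show that $Q\leq26^2D_N^2$. If $\tau_n\leq100$, then $Q\leq10D_N^2$.

Suppose that $\tau_n>100$, and let $l$ be the least index with $\tau_l\geq9\tau_n/10$. Then
\[
 L=\tau_n-\tau_l\geq\frac{\tau_n}{10}-1\geq\frac{9\tau_n}{100}>1.
\]
By the choice of $n$, we have $r_k^2\leq\sqrt{10/9}\,r_n^2$ for $l\leq k\leq n$. Hence Lemma~\ref{lem:contract} gives
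\[
 Q\leq\sqrt{\frac{9}{10}}\,Q+\frac{100}{3}D_N^2.
\]
Since $\sqrt{9/10}<19/20$, we obtain $Q\leq\frac{2000}{3}D_N^2\leq26^2D_N^2$.
\end{proof}

\section{Limits of the Mann iteration}
\label{sec:limits}

From now on, $X$ is an Hadamard space and $T\colon X\to X$ is metrically nonspreading. We keep the notation $r_n$ and $D_n$, and begin with Theorem~\ref{thm:main}(iv).

\begin{theorem}\label{thm:fixed}
If $\Fix(T)\neq\emptyset$, then every Mann sequence $\{x_n\}$ of $T$ satisfies
$r_n\leq52\,d\bigl(x_1,\Fix(T)\bigr)\tau_n^{-1/4}$ for $n\geq2$, and it is $\Delta$-convergent to a point of $\Fix(T)$.
\end{theorem}

\begin{proof}
Let $u\in\Fix(T)$. By Lemma~\ref{lem:E}, $d(u,Tx_n)\leq d(u,x_n)$, so $\{d(u,x_n)\}$ is nonincreasing and $D_n\leq2d(u,x_1)$. Theorem~\ref{thm:residual} gives the estimate, and in particular $r_n\to0$.

We conclude as in~\cite{K}. By Lemma~\ref{lem:demi}, the $\Delta$-limit $z$ of any $\Delta$-convergent subsequence is a fixed point, so $\lim_nd(z,x_n)$ exists. By Lemma~\ref{lem:opial}, the whole sequence is $\Delta$-convergent, and its limit is a fixed point.
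\end{proof}

The assumption $\sum_n\alpha_n=\infty$ cannot be dropped, as is seen from $T=0$ on $\R$ with $x_1=1$ and summable coefficients in $(0,1)$.

The next theorem contains Theorem~\ref{thm:main}(ii). As in~\cite{KM}, uniform convexity turns escape at the maximal rate into approximation by a ray.

\begin{theorem}\label{thm:ray}
Suppose that $\delta(T)>0$. Put $\rho=\rho(T)$ and fix $o\in X$. Then there is a geodesic ray $c$ from $o$ such that every Mann sequence $\{x_n\}$ of $T$ converges to $c(\infty)$ and satisfies $d\bigl(x_n,c(\rho\tau_n)\bigr)/\tau_n\to0$. Moreover,
\begin{equation}\label{eq:wolff}
 b_c(Ty)\leq b_c(y)-\rho\qquad(y\in X).
\end{equation}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:sqrt2}, $\rho>0$. By Theorem~\ref{thm:rate}, we can fix a descent function $h$ of rate $\rho$ with $h(o)=0$.

Let $\varepsilon\in[0,1]$, and suppose that $d(o,p)=d(o,q)=t$ and $h(p),h(q)\leq-(1-\varepsilon)t$. The midpoint $m$ of $p$ and $q$ satisfies $d(o,m)\geq-h(m)\geq(1-\varepsilon)t$. By~\eqref{eq:cat}, it also satisfies $d(o,m)^2\leq t^2-d(p,q)^2/4$. Therefore
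\begin{equation}\label{eq:close}
 d(p,q)\leq\sqrt{8\varepsilon}\,t.
\end{equation}

Let $\{x_n\}$ be a Mann sequence, $R_n=d(o,x_n)$, and $c_n$ the geodesic from $o$ to $x_n$. We have $R_n/\tau_n\to\rho$ by Theorem~\ref{thm:rate}, and $-R_n\leq h(x_n)\leq h(x_1)-\rho\tau_n$ by~\eqref{eq:descent}. Thus the numbers $\varepsilon_n=1+h(x_n)/R_n$, defined for large $n$, are nonnegative and tend to $0$. Convexity gives
\[
 h\bigl(c_n(t)\bigr)\leq-(1-\varepsilon_n)t\qquad(0\leq t\leq R_n).
\]
By~\eqref{eq:close}, $\{c_n(t)\}$ is a Cauchy sequence for each $t\geq0$. The limits form a geodesic ray $c$ from $o$ with $h(c(t))=-t$, and $x_n\to c(\infty)$. By~\eqref{eq:close} with $\varepsilon=0$, there is only one such ray, so $c$ is the same for all Mann sequences. A further application of~\eqref{eq:close} gives, for large $n$,
\[
 d\bigl(x_n,c(\rho\tau_n)\bigr)\leq\sqrt{8\varepsilon_n}\,R_n+\abs{R_n-\rho\tau_n}.
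\]
The right-hand side divided by $\tau_n$ tends to $0$.

To prove~\eqref{eq:wolff}, consider the orbit $x_n=T^{n-1}o$, for which $\tau_n=n-1$. Here $Tx_k\to c(\infty)$ and $d(o,Tx_k)/k\to\rho$. By~\eqref{eq:busemann},
\[
 \frac{d(Tx_k,y)^2-d(Tx_k,o)^2}{k}\to2\rho\,b_c(y)\qquad(y\in X).
\]
Hence the functions $h_n$ of Lemma~\ref{lem:descent} converge pointwise to $b_c$. By that lemma, $b_c$ is a descent function of rate $\rho$.
\end{proof}

Since the escape rate does not depend on the coefficients, the gap in Example~\ref{ex:sharp} disappears under a negative upper curvature bound.

\begin{corollary}\label{cor:cat-1}
If $X$ is a complete $\CAT(-1)$ space, then $\rho(T)=\delta(T)$.
\end{corollary}

\begin{proof}
Write $\rho=\rho(T)$ and $\delta=\delta(T)$. By~\eqref{eq:upper}, we may assume that $\delta>0$. Let $c$ be the ray in Theorem~\ref{thm:ray}, and take a Mann sequence with $\alpha_n\equiv1/2$. Comparison with the hyperbolic plane gives
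\[
 2\cosh(r_n/2)\cosh d(x_{n+1},z)\leq\cosh d(x_n,z)+\cosh d(Tx_n,z)
\]
for all $z\in X$. Put $z=c(t)$, multiply by $2e^{-t}$, and let $t\to\infty$. Using $r_n\geq\delta$ and~\eqref{eq:wolff}, we obtain
\[
 2\cosh(\delta/2)\,e^{b_c(x_{n+1})}\leq(1+e^{-\rho})\,e^{b_c(x_n)}.
\]
Thus $b_c(x_{n+1})\leq b_c(x_n)-\rho/2-\eta$, where $\eta=\log\bigl(\cosh(\delta/2)/\cosh(\rho/2)\bigr)$. It follows that $d(x_1,x_n)\geq(\rho+2\eta)\tau_n$. Theorem~\ref{thm:rate} forces $\eta\leq0$, that is, $\delta\leq\rho$.
\end{proof}

It remains to prove Theorem~\ref{thm:main}(iii). The main point is to exclude bounded subsequences without using local compactness.

\begin{theorem}\label{thm:DW}
If $X$ is Gromov hyperbolic and $\Fix(T)=\emptyset$, then there is $\xi\in\partial X$ to which every Mann sequence of $T$ converges.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:ray}, we may assume that $\delta(T)=0$. Choose $y_k\in X$ with $d(y_k,Ty_k)\to0$, a point $o\in X$, and a free ultrafilter $\U$ on $\N$. Put
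\[
 h(x)=\lim_{\U}\bigl(d(x,y_k)-d(o,y_k)\bigr)
 \qquad\text{and}\qquad
 E(x,y)=d(x,y)-h(x)-h(y).
\]
By Lemma~\ref{lem:E}, $h$ is a descent function of rate $0$. So $h$ is nonincreasing along every Mann sequence. Since $E(x,y)=2\lim_{\U}\bigl(d(o,y_k)-(x|y)_{y_k}\bigr)$, condition~\eqref{eq:hyp} implies
\[
 E(x,z)\leq\max\{E(x,y),E(y,z)\}+2\kappa.
\]
Gromov's standard argument of repeatedly bisecting a chain now gives
\begin{equation}\label{eq:chain}
 E(p_0,p_q)\leq\max_{1\leq i\leq q}E(p_{i-1},p_i)+2\kappa\lceil\log_2q\rceil
\end{equation}
for all $q\in\N$ and $p_0,\dots,p_q\in X$.

Let $\{x_n\}$ be a Mann sequence. We first show that $d(o,x_n)\to\infty$. Suppose instead that it has a bounded subsequence. Then the monotone sequence $\{h(x_n)\}$ is bounded, say $\abs{h(x_n)}\leq C$ for all $n$. Put $r_n^*=\max_{k\leq n}r_k$.

Given $n\geq2$, set $q=\lceil\tau_n\rceil$. For $0\leq i<q$, let $n_i$ be the least index with $\tau_{n_i}\geq i$, and let $n_q=n$. Then $n_0=1$ and $0\leq\tau_{n_i}-\tau_{n_{i-1}}\leq2$, so $d(x_{n_{i-1}},x_{n_i})\leq2r_n^*$. Applying~\eqref{eq:chain} to this chain, we get
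\[
 d(x_1,x_n)\leq2r_n^*+4C+2\kappa\bigl(1+\log_2(\tau_n+1)\bigr).
\]
The right-hand side is nondecreasing in $n$, and $d(x_k,Tx_k)\leq r_n^*$ for $k\leq n$. Hence
\begin{equation}\label{eq:Dn}
 D_n\leq6r_n^*+8C+4\kappa\bigl(1+\log_2(\tau_n+1)\bigr).
\end{equation}
Choose $N\geq2$ with $26\tau_N^{-1/4}\leq1/12$. By Theorem~\ref{thm:residual}, $r_n^*\leq r_N^*+D_n/12$ for all $n$. Substitution into~\eqref{eq:Dn} gives
\[
 D_n\leq12r_N^*+16C+8\kappa\bigl(1+\log_2(\tau_n+1)\bigr).
\]
Using Theorem~\ref{thm:residual} again, we find that $r_n\to0$. Lemma~\ref{lem:demi}, applied to the bounded subsequence, then produces a fixed point. This contradiction proves that $d(o,x_n)\to\infty$.

Now let $\{x_n\}$ and $\{x_m'\}$ be two Mann sequences, possibly equal, and let $c_n$ and $c_m'$ be the geodesics from $o$ to $x_n$ and to $x_m'$. For every $x\in X$, we have $\lim_{\U}(x|y_k)_o=\frac12\bigl(d(o,x)-h(x)\bigr)$. Thus~\eqref{eq:hyp} gives
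\[
 (x_n|x_m')_o\geq\frac12\min\bigl\{d(o,x_n)-h(x_1),\ d(o,x_m')-h(x_1')\bigr\}-\kappa,
\]
which tends to $\infty$ as $m,n\to\infty$.

Fix $0<t\leq s$. For large $m$ and $n$, we have $(x_n|x_m')_o\geq s$ and $(c_n(s)|x_n)_o=(x_m'|c_m'(s))_o=s$. Two applications of~\eqref{eq:hyp} yield $(c_n(s)|c_m'(s))_o\geq s-2\kappa$, that is, $d\bigl(c_n(s),c_m'(s)\bigr)\leq4\kappa$. By $\CAT(0)$ comparison,
\[
 d\bigl(c_n(t),c_m'(t)\bigr)\leq\frac{4\kappa t}{s}.
\]
Since $s$ is arbitrary, $d\bigl(c_n(t),c_m'(t)\bigr)\to0$ as $m,n\to\infty$. Taking the two sequences equal and using completeness, we see that $\{c_n\}$ converges pointwise to a geodesic ray $c$. The general case shows that $c$ does not depend on the sequence. Hence $\xi=c(\infty)$ has the required property.
\end{proof}

\section{Applications to monotone operators}
\label{sec:app}

Let $X^*$ be the dual of an Hadamard space $X$ in the sense of Ahmadi Kakavandi and Amini~\cite{AA}. We use the terminology of~\cite[Section~6]{K}. A monotone operator $A\colon X\to2^{X^*}$ satisfies the range condition if, for each $x\in X$, the inclusion $[\overrightarrow{zx}]\in Az$ has a solution $z$. This solution is unique and is denoted by $J_Ax$. The resolvent $J_A$ is nonexpansive and metrically nonspreading, and $\Fix(J_A)=A^{-1}(0)$; see~\cite[Theorem~3.9]{KR} and~\cite[Lemmas~3.1 and~6.1]{K}. We obtain the following extension of~\cite[Corollaries~6.2 and~6.3]{K}.

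\begin{corollary}
Let $X$ be an Hadamard space and $A\colon X\to2^{X^*}$ a monotone operator satisfying the range condition.
\begin{enumerate}
\item[(i)] Every Mann sequence of $J_A$ satisfies $d(x_1,x_n)/\tau_n\to\delta(J_A)$.
\item[(ii)] If $A$ has a zero, then every Mann sequence of $J_A$ is $\Delta$-convergent to a zero of $A$.
\item[(iii)] If $A$ has no zero, and either $\delta(J_A)>0$ or $X$ is Gromov hyperbolic, then all Mann sequences of $J_A$ converge to the same point of $\partial X$.
\end{enumerate}
\end{corollary}

\begin{proof}
Applying Theorems~\ref{thm:nonexp} and~\ref{thm:rate} to an orbit of $J_A$, we get $\rho(J_A)=\delta(J_A)$. All three assertions now follow from Theorem~\ref{thm:main}.
\end{proof}

\end{document}
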